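# Limits of Rao-Blackwellisation in Metropolised particle smoothers, and a square-root law for backward sampling under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolised particle smoother proposes whole runs of a particle filter. It estimates smoothed expectations either from the genealogical tree of the current run or by sampling backwards through it. Olsson and Rydén found in simulations that the second option can be several times more efficient. We ask how large this gain can be and what it must cost. Resampling is multinomial and the smoothing marginals have no atoms. Variance means MCMC asymptotic variance, maximised over test functions bounded by one and averaged over the $n+1$ time-points.

We show that backward smoothing divides the variance of the Rao-Blackwellised tree by at most $12(n+1)$, for every such model, every auxiliary particle filter and every number $N$ of particles. This order is attained.

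For the bootstrap filter under strong mixing, with emission densities bounded above and below and $N>n$, we generate $J$ independent backward trajectories with $O(nJ^2/N)$ backward draws instead of $nJ$. In that setting this is optimal: with $m\le nN$ calls to the transition kernel per iteration, the best inverse variance is of order $N/n+\sqrt{mN/n}$. The lower bound covers all smoothers that use only the current run, see the kernel only through calls, return probability measures, and are exact for all time-varying, possibly killed, kernels with a given density bound.

## 1 Introduction

This paper is about the estimation of smoothed expectations $\mathbb E[h(X_k)\mid y_{0:n}]$ in a *state-space model*, where $X_{0:n}=(X_0,\dots,X_n)$ is a hidden Markov chain and each $y_k$ is a noisy observation of $X_k$. A particle filter gives biased estimates of these expectations. Andrieu, Doucet and Holenstein [1] removed the bias by using runs of the filter as proposals in a Metropolis-Hastings (M-H) sampler, and reading trajectories off the genealogical tree.

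That tree has few branches far from the final time-point. Olsson and Rydén [17] showed that the same M-H step stays exact when trajectories are instead sampled backwards through the particles. They also proposed averaging over $J$ backward trajectories, or over all of them, and chose $J$ by weighing variance against a cost of $n$ backward draws per trajectory. In their example, with 50 observations, the efficiency exceeded that of the tree by a factor of 7.5 in geometric mean. Two questions remain. How large can such a gain be? And does each trajectory really require $n$ backward draws?

Later work on the first question mostly assumes mixing. For additive functionals of a single run, the variance grows quadratically in $n$ for the tree [20] and linearly for backward smoothing [6]. In particle Gibbs samplers backward sampling does not increase the asymptotic variance [4], and under strong mixing it lowers the cost from $O(n^2)$ to $O(n\log n)$ [13].

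Work on the second question has produced cheaper algorithms. These use accept-reject draws [9], M-H moves started at the stored ancestor [2, 5], or a few draws per particle [18]. The closest in spirit to ours is AdaSmooth [15], which samples backwards only at adaptively chosen times. We know of no earlier lower bound on the backward work that an exact smoother must do.

We answer both questions for the worst-case variance defined in Section 2. Theorem 1 bounds the gain by $12(n+1)$. It needs no mixing, no bounded weights and no condition on the acceptance rate.

Theorem 2 applies to a class of filters containing the bootstrap and fully adapted ones. It shows that the multiple-trajectory estimator of [17] can be reproduced exactly in law with a backward draw only when a particle is revisited. For the bootstrap filter under strong mixing, Theorem 3 gives a lower bound for all exact black-box smoothers. With two-sided bounds on the emission densities and $N>n$, Theorem 4 matches it. Thus when $N$ is a constant multiple of $n$, variance $1/J$ costs order $J^2$ draws in total, for large $J\le N$, however long the record is.

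Several ingredients are borrowed. That ancestors are distributed as backward draws, given the particle positions, is known [5, 7]. The martingale decomposition of particle estimates is standard; see e.g. [3, 6]. Variance bounds for independence samplers related to Lemma 6 are found in [8, 10]. Our count of ancestors is a Wright-Fisher comparison of the kind used in [12].

## 2 Preliminaries

The observations are fixed throughout. The state space $\mathcal X$ is Polish, with a $\sigma$-finite reference measure $\lambda$. We write $\rho$ for the density of $X_0$, $q_k(x,\cdot)$ for that of $X_k$ given $X_{k-1}=x$, and $g_k(x)$ for the emission density at $y_k$. The likelihood $Z_n$ is positive and finite. The law of $X_k$ given $y_{0:n}$ is $\phi_{k|n}$, and $\beta_k(x)=p(y_{k+1:n}\mid X_k=x)$, with $\beta_n=1$.

**A1.** The distributions $\phi_{k|n}$ have no atoms.

The *auxiliary particle filter* [19] draws $\xi_0^1,\dots,\xi_0^N$ independently from a density $\rho_0$ and sets $\omega_0^i=(g_0\rho/\rho_0)(\xi_0^i)$. At time $k\ge1$ it draws $N$ conditionally independent pairs $(I_k^i,\xi_k^i)$. The ancestor $I_k^i$ equals $j$ with probability proportional to $\omega_{k-1}^j\vartheta_{k-1}(\xi_{k-1}^j)$. With $x$ the position of that ancestor,

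$$\xi_k^i\sim r_k(x,\cdot),\qquad \omega_k^i=\frac{q_k(x,\xi_k^i)\,g_k(\xi_k^i)}{\vartheta_{k-1}(x)\,r_k(x,\xi_k^i)} .$$

As usual $\vartheta_k>0$, $\rho_0>0$ wherever $\rho g_0>0$, and $r_k>0$ wherever $q_kg_k>0$. The *bootstrap filter* has $\rho_0=\rho$, $r_k=q_k$ and $\vartheta_k=1$. With $\vartheta_n=1$ and $\Gamma_{-1}=1$, put

$$\Gamma_k=\prod_{j=0}^k\frac1N\sum_{i=1}^N\omega_j^i\vartheta_j(\xi_j^i),\qquad Z_n^N=\Gamma_n,\qquad W=Z_n^N/Z_n .$$

If all weights vanish at some time, the run stops and $Z_n^N=0$. Let $\mathbb P$ be the law of a run and $\mathcal F_k$ its history up to time $k$, with $\mathcal F_{-1}$ trivial. We have $\mathbb EW=1$.

The sampler of [1, 17] proposes an independent run, with value $W'$, and accepts it with probability $1\wedge W'/W$. It is reversible with respect to $d\tilde{\mathbb P}=W\,d\mathbb P$, and we always start it from $\tilde{\mathbb P}$. Let $a$ be the acceptance probability given the current run. Since $a\le 1\wedge 1/W$,

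$$2/a-1\ge 1\vee W. \tag{2.1}$$

A *smoother* is a rule that turns the current run, and fresh random numbers, into probability measures $\hat\phi_0,\dots,\hat\phi_n$ on $\mathcal X$. It is *exact* if $\tilde{\mathbb E}\hat\phi_k=\phi_{k|n}$ for all $k$. The smoothers in [17] have the form $\hat\phi_k=\sum_iv_k^i\delta_{\xi_k^i}$. To describe them, define the backward kernel

$$b_k(x,j)=\frac{\omega_{k-1}^j\,q_k(\xi_{k-1}^j,x)}{\sum_l\omega_{k-1}^l\,q_k(\xi_{k-1}^l,x)} .$$

The Rao-Blackwellised tree (GTRB) and backward smoothing (BSM) both start from $v_n^i\propto\omega_n^i$, and continue with

$$v_{k-1}^j=\sum_iv_k^i\,\mathbf 1\{I_k^i=j\}\qquad\text{and}\qquad v_{k-1}^j=\sum_iv_k^i\,b_k(\xi_k^i,j) \tag{2.2}$$

respectively. Backward sampling (BS) averages over $J$ independent index chains, started from $v_n$ and moved by the kernels $b_k$. One such move is a *backward draw*. For a function $h$ of the whole trajectory, $\hat\phi^{\rm GTRB}(h)$ denotes the $v_n$-weighted mean of $h$ over the $N$ ancestral lines.

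If $F^{(r)}$ is a bounded output at iteration $r$, its time-average variance constant is

$$\sigma^2(F)=\lim_{R\to\infty}\frac1R\operatorname{Var}\sum_{r=1}^RF^{(r)}\in[0,\infty].$$

For BS this is the quantity written $\sigma^2/J+\sigma_\infty^2$ in [17]. We assess a smoother by

$$\sigma_k^2=\sup_{\|h\|_\infty\le1}\sigma^2\big(\hat\phi_k(h)\big),\qquad \bar\sigma^2=\frac1{n+1}\sum_{k=0}^n\sigma_k^2,$$

and call $1/\bar\sigma^2$ its *precision*. Our lower bounds concern this worst case, and not any particular function $h$.

## 3 Bounds and algorithms

All proofs are given in the appendix.

### 3.1 The largest possible gain

If the future could be integrated out exactly, the particles at time $k$ would receive the weights

$$p_k^i=\frac{\omega_k^i\beta_k(\xi_k^i)}{\sum_l\omega_k^l\beta_k(\xi_k^l)} .$$

Call a smoother *proper* if it is given by non-negative weights $v_k^i$ with $\tilde{\mathbb E}[v_k^i\mid\mathcal F_k]=p_k^i$ for all $k$ and $i$. We show in Section A.1 that proper smoothers are exact, and that GTRB, BSM and BS are proper.

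**Theorem 1.** *Let A1 hold. For every auxiliary particle filter, every $N\ge1$ and every proper smoother,*

$$\sup_{\|h\|_\infty\le1}\sigma^2\big(\hat\phi^{\rm GTRB}(h)\big)\le12\sum_{k=0}^n\sigma_k^2, \tag{3.1}$$

*where the supremum is over functions of the whole trajectory. In particular, the precision of a proper smoother is at most $12(n+1)$ times that of GTRB.*

Section 4 shows that the constant in (3.1) cannot be smaller than one, and that no such bound holds at a single time-point.

### 3.2 Multiple trajectories from few backward draws

We now consider filters whose weights depend on the new position only.

**A2.** There are functions $\psi_k$ such that $\vartheta_{k-1}(x)r_k(x,x')=q_k(x,x')\psi_k(x')$.

This covers the bootstrap filter ($\psi_k=1$), the fully adapted filter ($\psi_k=g_k$) and the twisted filters of [11]. Each stored ancestor can then serve once as a backward draw. In the following algorithm, the particles of a new run are unmarked.

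> **Algorithm 1** (one trajectory)
>
> 1. draw $L_n$ with probabilities proportional to $(\omega_n^i)_{i=1}^N$
> 2. **for** $k=n,\dots,1$ **do**
>    - **if** particle $L_k$ at time $k$ is unmarked, mark it and set $L_{k-1}\leftarrow I_k^{L_k}$
>    - **otherwise** draw $L_{k-1}\sim b_k(\xi_k^{L_k},\cdot)$
> 3. **return** $(\xi_0^{L_0},\dots,\xi_n^{L_n})$

We run Algorithm 1 $J$ times in each M-H iteration and average. The marks may be *kept* until the run is replaced, or *erased* after each iteration.

**Theorem 2.** *Let A2 hold. If marks are kept, the whole sequence of trajectories has the same law as under BS. If they are erased, the same is true of the $J$ trajectories of any one iteration. If A1 also holds, then in both cases the expected number of backward draws in an iteration is at most*

$$\frac{J^2}2\sum_{k=1}^n\sigma^2_{k,{\rm BSM}} . \tag{3.2}$$

### 3.3 A lower bound for black-box smoothers

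We next show that this use of the tree cannot be improved in order.

**A3.** The filter is the bootstrap filter, $n\ge1$, $\lambda$ is a probability measure without atoms, and $0<q_-\le q_k\le q_+<\infty$. We put $\varepsilon=q_-/q_+$.

Fix $\lambda$, $\rho$, the $g_k$ and $q_+$. Let $\mathcal Q$ consist of all sequences $(q_1,\dots,q_n)$ with $0\le q_k\le q_+$, $\int q_k(x,\cdot)\,d\lambda\le1$ and $0<Z_n<\infty$. Any missing mass goes to an added absorbing state $\partial$, at which every $g_k$ is zero.

A *black-box smoother* knows the fixed quantities and sees the whole current run. It obtains further information on the kernels through finitely many adaptively chosen *calls*. A call is one of the following:

- an evaluation of $q_k(x,x')$ at any $x,x'\in\mathcal X$;
- a simulation of $X_k$ given $X_{k-1}=x$, for any $x\in\mathcal X$;
- a backward draw from $b_k(\xi_k^i,\cdot)$.

Its output need not be supported on the particles. We call it *admissible* if it is exact for every member of $\mathcal Q$. GTRB, BS, BSM and Algorithm 1 with erased marks are all admissible.

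**Theorem 3.** *Take an admissible smoother and any member of $\mathcal Q$ with no missing mass that satisfies A3. Suppose that on this model the smoother makes on average at most $m\le nN$ calls per iteration. Then its precision on this model satisfies*

$$\frac1{\bar\sigma^2}\le2+\frac{12}{\varepsilon^2}\,\frac Nn+\frac{14}\varepsilon\sqrt{\frac{mN}n}. \tag{3.3}$$

The reason is that an admissible smoother cannot put mass on a point until it has seen a route from that point to time $n$. The tree supplies few such routes, and those opened by calls soon merge into it.

The theorem allows any $N$ and any emission densities. It does not cover biased methods such as fixed-lag smoothing [16], or estimates with signed weights. Nor does it cover methods whose exactness relies on knowing $q_-$, or that carry information between iterations.

### 3.4 Variance and cost

**Theorem 4.** *Let A3 hold, let $\sup g_k\le G\inf g_k$ for all $k$, and let $N>n$. There is a constant $C$, depending only on $\varepsilon$ and $G$, with the following properties.*

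*(i) $\sigma^2_{k,{\rm BSM}}\le C/N$ for all $k$, so that (3.2) is at most $CnJ^2/N$.*

*(ii) For every $0\le m\le nN$, either GTRB or Algorithm 1, with erased marks and a suitable $J$, makes on average at most $m$ backward draws and has*

$$\frac1{\bar\sigma^2}\ge\frac1C\left(\frac Nn+\sqrt{\frac{mN}n}\right).$$

Part (i) is the analogue for the M-H sampler of the time-uniform bounds of [9]. By Theorem 3, the order in (ii) is optimal among admissible smoothers. The best gain over the tree is therefore of order

$$1+\sqrt{mn/N},$$

which reaches the ceiling of Theorem 1 at $m=nN$. The same holds if only density evaluations are allowed, since an accept-reject backward draw needs on average at most $1/\varepsilon$ of them.

We can now return to the criterion of [17], variance multiplied by cost. Let one particle move in the filter cost one unit, and one call $\tau\ge1$ units. An iteration with on average $m$ calls then costs $nN+\tau m$.

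**Corollary 5.** *Under the assumptions of Theorem 4, the infimum of $\bar\sigma^2(nN+\tau m)$ over admissible smoothers is of order $n\min(\sqrt\tau,n)$, with constants depending only on $\varepsilon$ and $G$. For BS the product is at least $n\tau$, whatever $J$ is.*

For instance, a backward draw computed directly, without rejection, has $\tau$ of order $N$. Algorithm 1 then yields order $\sqrt N$ trajectories for the price of one filter run, where BS yields order one.

## 4 Example

Let the states be independent and uniform on $[0,1]$, let $g_k=1$, and use the bootstrap filter. Then $W=1$, so the iterations are independent. BSM has uniform weights, and hence $\sigma_k^2=1/N$.

The GTRB weights are independent of the positions. Their $\sigma_k^2$ is therefore the probability that two independently chosen final particles have the same ancestor at time $k$:

$$\sigma^2_{k,{\rm GTRB}}=1-(1-1/N)^{n-k+1}.$$

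As $N\to\infty$, the value at $k=0$ is asymptotic to $\sum_k\sigma^2_{k,{\rm BSM}}$. Thus the constant in (3.1) is at least one. The ratio of the precisions tends to $(n+2)/2$.

In this model Algorithm 1 makes on average $n[J-N\{1-(1-1/N)^J\}]$ backward draws. For $n=50$, $N=500$ and $J=25$, the sizes used for a different model in [17], this is about 30 draws instead of 1250.

The average over time in Theorem 1 cannot be dropped. Take $n=1$ and change $g_1$ so that $\int g_1=1$ and $\int g_1^2=N+1$. Then $\mathbb EW^2=2$. At time 0 the BSM estimate is a plain sample mean, independent of $W$, so Lemma 6 gives $\sigma^2_{0,{\rm BSM}}\le7/N$. For the tree, Lemma 7 and (2.1) give

$$\sigma^2_{0,{\rm GTRB}}\ge\mathbb E\Big[W^2\sum_i(p_1^i)^2\Big]=\frac{N+1}N .$$

The gain at time 0 is thus at least $N/7$, although there are only two time-points.

## A Proofs

### A.1 Auxiliary results

We write $|\cdot|$ for the Euclidean norm. Put

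$$z_k^i=\frac{\Gamma_{k-1}\omega_k^i\beta_k(\xi_k^i)}{NZ_n},\qquad V_k=\sum_iz_k^i,\qquad V_{-1}=1,$$

so that $z_k=V_kp_k$ and $V_n=W$. Let $s_k(x,x')=q_k(x,x')g_k(x')\beta_k(x')/\beta_{k-1}(x)$ be the transition density of the states given the data. Inserting the law of $(I_k^i,\xi_k^i)$ shows that, for bounded $f$ possibly depending on $\mathcal F_{k-1}$,

$$\mathbb E\Big[\sum_iz_k^if(I_k^i,\xi_k^i)\Bigm|\mathcal F_{k-1}\Big]=\sum_jz_{k-1}^j\int s_k(\xi_{k-1}^j,x)f(j,x)\,\lambda(dx).$$

Also $\mathbb E\sum_iz_0^if(\xi_0^i)=\phi_{0|n}(f)$. Hence $(V_k)$ is a $\mathbb P$-martingale, $V_k$ is the density of $\tilde{\mathbb P}$ on $\mathcal F_k$, and

$$\tilde{\mathbb E}\Big[\sum_ip_k^if(I_k^i,\xi_k^i)\Bigm|\mathcal F_{k-1}\Big]=\sum_jp_{k-1}^j\int s_k(\xi_{k-1}^j,x)f(j,x)\,\lambda(dx). \tag{A.1}$$

Iterating (A.1) shows that proper smoothers are exact. For fixed $x$, the product $p_{k-1}^js_k(\xi_{k-1}^j,x)$ is proportional in $j$ to $b_k(x,j)$. So (A.1) also gives

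$$\tilde{\mathbb E}\Big[\sum_ip_k^i\mathbf 1\{I_k^i=j\}\Bigm|\mathcal F_{k-1}\Big]=\tilde{\mathbb E}\Big[\sum_ip_k^ib_k(\xi_k^i,j)\Bigm|\mathcal F_{k-1}\Big]=p_{k-1}^j. \tag{A.2}$$

Since $v_n=p_n$, backward induction in (2.2) shows that GTRB and BSM are proper. So is BS, whose mean weights given the run are those of BSM.

**Lemma 6.** *Let $F$ be a bounded function of the current run and fresh random numbers, with $\tilde{\mathbb E}F=0$. Put $\bar F=\mathbb E[F\mid\mathcal F_n]$. Then*

$$\tilde{\mathbb E}F^2\vee\tilde{\mathbb E}[(2/a-1)\bar F^2]\le\sigma^2(F)\le2\,\mathbb E[W^2F^2]+(2\,\mathbb EW^2-1)\,\tilde{\mathbb E}F^2 .$$

*Proof.* We have $\sigma^2(F)=\tilde{\mathbb E}(F-\bar F)^2+\sigma^2(\bar F)$, so it suffices to treat $F=\bar F$. The spectral theorem for reversible chains gives the standard variational formula (cf. [14])

$$\sigma^2(F)=2\sup_{f\in L^2(\tilde{\mathbb P})}\big\{2\tilde{\mathbb E}[Ff]-\mathcal E(f)\big\}-\tilde{\mathbb E}F^2,\qquad \mathcal E(f)=\tfrac12\mathbb E[(W\wedge W')(f-f')^2].$$

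Here primes refer to an independent run.

For bounded $f$ we have $\mathbb E[(W\wedge W')ff']=\int_0^\infty(\mathbb E[f;W>t])^2dt\ge0$, and so $\mathcal E(f)\le\tilde{\mathbb E}[af^2]$. Take $f=F\min(1/a,T)$ and let $T\to\infty$. The supremum is then at least $\tilde{\mathbb E}[F^2/a]$, which proves the lower bound.

For the upper bound, note that $2\tilde{\mathbb E}[Ff]=\mathbb E[WW'(F-F')(f-f')]$ and $WW'=(W\wedge W')(W\vee W')$. The inequality $2xy-y^2\le x^2$ yields

$$2\tilde{\mathbb E}[Ff]-\mathcal E(f)\le\tfrac12\mathbb E[WW'(W\vee W')(F-F')^2].$$

Bound $W\vee W'$ by $W+W'$ and use $\mathbb E[W'F']=0$. The right-hand side is then at most $\mathbb E[W^2F^2]+\mathbb EW^2\,\tilde{\mathbb E}F^2$. ∎

**Lemma 7.** *Under A1, an exact smoother satisfies $\sigma_k^2\ge\tilde{\mathbb E}\sum_x\hat\phi_k(\{x\})^2$. If it is given by non-negative weights $v_k$, and $\bar v_k=\mathbb E[v_k\mid\mathcal F_n]$, then also $\sigma_k^2\ge\tilde{\mathbb E}[(2/a-1)|\bar v_k|^2]$.*

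*Proof.* Split $\mathcal X$ into finitely many cells $D$ with $\phi_{k|n}(D)\le\delta$. Let $h$ take independent fair signs on the cells. For any probability measure $\nu$, the mean of $(\nu(h)-\phi_{k|n}(h))^2$ over the signs is

$$\sum_D\big(\nu(D)-\phi_{k|n}(D)\big)^2\ge\sum_x\nu(\{x\})^2-2\delta .$$

For the first claim, take $\nu=\hat\phi_k$ and use $\sigma^2(F)\ge\tilde{\mathbb E}F^2$. For the second, take $\nu=\sum_i\bar v_k^i\delta_{\xi_k^i}$ and use the other lower bound of Lemma 6, with $2/a-1$ truncated at $T$. Let $\delta\to0$ and then $T\to\infty$. ∎

**Lemma 8.** *For $0\le j\le n$ let $h_j^i=h_j(I_j^i,\xi_j^i)$, with no ancestor argument when $j=0$. Assume that $h_j$ is bounded, is determined by $\mathcal F_{j-1}$, and satisfies $\sup h_j-\inf h_j\le d_j$ for a constant $d_j$. Suppose that $H_j=\sum_ip_j^ih_j^i$ is a $\tilde{\mathbb P}$-martingale, with mean $H_{-1}$. Then*

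$$\tilde{\mathbb E}(H_n-H_{-1})^2\le\sum_{j=0}^nd_j^2\,\tilde{\mathbb E}|p_j|^2, \tag{A.3}$$

$$\mathbb E[V_j^2H_j^2]\le\mathbb E[V_{j-1}^2H_{j-1}^2]+\mathbb E\sum_i(z_j^ih_j^i)^2. \tag{A.4}$$

*Proof.* Under $\mathbb P$, given $\mathcal F_{j-1}$, the variable $V_jH_j=\sum_iz_j^ih_j^i$ is a sum of independent terms and has mean $V_{j-1}H_{j-1}$. This gives (A.4).

For (A.3), condition on $\mathcal F_{j-1}$ and drop the index $j$. Under $\mathbb P$ the pairs $\zeta^i=(I^i,\xi^i)$ are independent with a common law $\nu$. Under $\tilde{\mathbb P}$ they have density $N^{-1}\sum_iu(\zeta^i)$ with respect to $\nu^{\otimes N}$, where $u(\zeta^i)=Nz_j^i/V_{j-1}$.

Let $\mathbb E^*$ refer to independent pairs, with $\zeta^1\sim u\,d\nu$ and the others distributed as $\nu$. By symmetry,

$$\tilde{\mathbb E}H=\mathbb E^*H=\mathbb E^*h^1,\qquad \tilde{\mathbb E}H^2=\mathbb E^*[h^1H],\qquad \tilde{\mathbb E}|p|^2=\mathbb E^*p^1 .$$

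Let a check indicate that $\zeta^1$ has been replaced by an independent copy. The conditional variance of $H$ under $\tilde{\mathbb P}$ is then

$$\operatorname{Cov}^*(h^1,H)=\tfrac12\mathbb E^*[(h^1-\check h^1)(H-\check H)].$$

Comparing $H$ and $\check H$ with the weighted mean of the other $N-1$ terms gives $|H-\check H|\le d(p^1+\check p^1)$. This is trivially true also when those terms have no weight. The conditional variance is therefore at most $d^2\,\mathbb E^*p^1$. Summing over $j$ proves (A.3). ∎

The last lemma is the known fact mentioned in the introduction [5, 7].

**Lemma 9.** *Let A2 hold. Under $\tilde{\mathbb P}$, given all particle positions, the ancestors $I_k^i$ are independent with laws $b_k(\xi_k^i,\cdot)$.*

*Proof.* By A2, $\omega_k^i=(g_k/\psi_k)(\xi_k^i)$ for $k\ge1$. Thus the weights and $W$ are functions of the positions. As a function of the ancestors, the joint density of the run is proportional to $\prod_{k,i}\omega_{k-1}^{I_k^i}q_k(\xi_{k-1}^{I_k^i},\xi_k^i)$. ∎

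### A.2 Proof of Theorem 1

Put $A=\sum_k\tilde{\mathbb E}|p_k|^2$ and $B=\sum_k\mathbb E|z_k|^2$. For a proper smoother,

$$p_k=\tilde{\mathbb E}[\bar v_k\mid\mathcal F_k]\qquad\text{and}\qquad z_k=\mathbb E[W\bar v_k\mid\mathcal F_k].$$

By Jensen's inequality, $\tilde{\mathbb E}|p_k|^2\le\tilde{\mathbb E}|\bar v_k|^2$ and $\mathbb E|z_k|^2\le\tilde{\mathbb E}[W|\bar v_k|^2]$. Lemma 7 and (2.1) then give

$$A\vee B\le\sum_k\sigma_k^2. \tag{A.5}$$

We may therefore assume that $B<\infty$.

Let $\|h\|_\infty\le1$ and $\mu=\mathbb E[h(X_{0:n})\mid y_{0:n}]$. Define $h_j^i$ by evaluating $\mathbb E[h(X_{0:n})\mid X_{0:j}=\cdot\,,y_{0:n}]-\mu$ at the ancestral line of $\xi_j^i$. By (A.1), Lemma 8 applies with $d_j=2$, $H_{-1}=0$ and $H_n=F:=\hat\phi^{\rm GTRB}(h)-\mu$. Hence

$$\tilde{\mathbb E}F^2\le4A,\qquad \mathbb E[W^2F^2]\le(1+|\mu|)^2B .$$

Taking $h_j=1$ in (A.4) gives $\mathbb EW^2\le1+B$. Moreover $\tilde{\mathbb E}F^2\le1-\mu^2$, because $|F+\mu|\le1$. By Lemma 6,

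$$\sigma^2(F)\le2(1+|\mu|)^2B+2(1-\mu^2)B+4A\le8B+4A. \tag{A.6}$$

Combining this with (A.5) completes the proof. ∎

### A.3 Proof of Theorem 2

Condition on the positions in all runs and on all acceptance decisions. These decisions do not involve the ancestors.

Attach to each particle $\xi_k^i$, $k\ge1$, a list consisting of $I_k^i$ followed by independent draws from $b_k(\xi_k^i,\cdot)$. By Lemma 9, all entries are independent, and each has the backward law of its particle. Between erasures, every step of Algorithm 1 reads an entry that has not been read before. Which entry it reads depends only on earlier readings and on the draws in line 1. Each step is thus a fresh backward draw, and the claims about the law follow.

Let $v_k$ be the BSM weights. Two of these trajectories meet at time $k$ with conditional probability $|v_k|^2$. Let $D$ be the number of earlier iterations spent in the current run. By stationarity, the probability that $D\ge d$ given that run is at most $(1-a)^d$. So $D$ has conditional mean at most $1/a-1$.

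A draw at time $k$ requires a current trajectory to meet an earlier one there. The number of such pairs is at most

$$\binom J2+J^2D\le\frac{J^2}2(1+2D).$$

The expected number of draws at time $k$ is therefore at most $\frac12J^2\,\tilde{\mathbb E}[(2/a-1)|v_k|^2]$. Lemma 7 now gives (3.2). ∎

### A.4 Proof of Theorem 3

Say that $(x,x')$ is a *link at time $j$* if $x'$ is a particle at time $j$ with parent $x$, or if a call at time $j$ involved this pair. Links of the first kind are *ancestral*. Each call creates at most one link. Since $\lambda$ has no atoms, the particles at any one time are almost surely distinct.

For $k<n$, let $S_k$ be the set of $x_k$ for which there exist $x_{k+1},\dots,x_n$ such that each $(x_{j-1},x_j)$ is a link at time $j$. This set is finite.

*Step 1: $\hat\phi_k(S_k)=1$ almost surely under $\tilde{\mathbb P}$.*

Take a refining sequence of finite Borel partitions of $\mathcal X$ that separates points. Fix one partition, and fix $E=(E_1,\dots,E_n)$ with each $E_j\subset\mathcal X^2$ a union of products of cells. Let $\Omega_E$ be the event that all links at time $j$ lie in $E_j$, for every $j$. Define a second model by $q_j^E=q_j\mathbf 1_{E_j}$.

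Couple the filter and the smoother under the two models, using the same random numbers. Under $q^E$, a simulated transition that falls outside $E_j$ is sent to $\partial$, and a backward draw that falls outside $E_j$ is repeated. On $\Omega_E$ neither correction occurs, and all evaluations agree. The two executions therefore coincide on $\Omega_E$.

Let $U_k^E$ be the set of $x_k$ that have no continuation $x_{k+1},\dots,x_n$ with all $(x_{j-1},x_j)\in E_j$. It is a union of cells. If $q^E\in\mathcal Q$, this set has zero smoothing probability under $q^E$. Exactness and non-negativity then force

$$Z_n^N\,\hat\phi_k(U_k^E)=0\qquad\text{almost surely under }q^E.$$

If $q^E\notin\mathcal Q$, its likelihood is zero, and by unbiasedness $Z_n^N=0$ almost surely under $q^E$. In either case the coupling shows that, in the original model, $\hat\phi_k(U_k^E)=0$ holds $\tilde{\mathbb P}$-almost surely on $\Omega_E$.

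There are only countably many $E$, so this holds for all of them at once. Given the outcome, take a partition so fine that distinct end-points of links lie in distinct cells. Let $E$ be the smallest choice containing the links. A path through $E$ then follows the cells of a chain of links. Hence $\hat\phi_k$ is carried by the cells that meet $S_k$. As the partition is refined, the union of these cells decreases to $S_k$.

*Step 2: the number of ancestors.*

Let $A_{k,\ell}$ be the number of particles at time $k$ with a descendant at time $k+\ell$. We claim that

$$\tilde{\mathbb E}A_{k,\ell}\le1+\frac{3N}{\varepsilon^2\ell}. \tag{A.7}$$

Condition on the positions and use Lemma 9. If $w$ denotes the normalised weights at time $j-1$, then $b_j(x,l)\ge\varepsilon w^l$. We may thus suppose that each particle independently draws its parent from $w$ with probability $\varepsilon$, and from a residual law otherwise. The mean number of distinct parents of $r\le N$ distinct particles is then at most

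$$(1-\varepsilon)r+\sum_l\{1-(1-\varepsilon w^l)^r\}\le(1-\varepsilon)r+N\{1-(1-\varepsilon/N)^r\}\le r-\frac{\varepsilon^2r(r-1)}{3N}.$$

The first inequality follows from concavity. The second follows from $(1-x)^r\ge1-rx+\binom r2x^2-\binom r3x^3$ and $rx\le1$, where $x=\varepsilon/N$.

Trace generation $k+\ell$ backwards, and let $1+u_d$ be the mean number of its ancestors after $d$ steps. The ancestors used in different steps are conditionally independent. With $c=\varepsilon^2/(3N)$, Jensen's inequality gives

$$u_{d+1}\le u_d-cu_d^2\le\frac{u_d}{1+cu_d}.$$

Thus $u_\ell\le1/(c\ell)$, which is (A.7).

*Step 3: counting.*

Put $T=\lfloor n/2\rfloor+1$ and let $1\le\ell\le\lceil n/2\rceil$. Take $k<T$ and $x\in S_k$, and follow a chain of links from $x$ to time $n$.

If the first $\ell$ links are ancestral, then $x$ is counted by $A_{k,\ell}$. Otherwise consider the first non-ancestral link. Then $x$ is its starting point, or one of the first $\ell-1$ ancestors of that point. Each call accounts for at most $\ell$ such pairs $(k,x)$. Therefore

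$$\sum_{k<T}\tilde{\mathbb E}\,\#S_k\le T\Big(1+\frac{3N}{\varepsilon^2\ell}\Big)+m\ell .$$

By Step 1, Lemma 7 and the Cauchy-Schwarz inequality, $\sigma_k^2\ge\tilde{\mathbb E}[1/\#S_k]$. Since $T\ge(n+1)/2$, Jensen's inequality gives

$$\frac1{\bar\sigma^2}\le2\Big(1+\frac{3N}{\varepsilon^2\ell}+\frac{2m\ell}n\Big). \tag{A.8}$$

This holds for every $m\ge0$. When $m\le nN$, put $\ell_0=\varepsilon^{-1}\sqrt{nN/m}\in[1,\infty]$ and take $\ell=\lceil n/2\rceil\wedge\lceil\ell_0\rceil$. Then $\ell\le2\ell_0$ and $1/\ell\le2/n+1/\ell_0$, and (3.3) follows. ∎

### A.5 Proof of Theorem 4

Put $K=G/\varepsilon$. Since $\sup\beta_j\le\varepsilon^{-1}\inf\beta_j$, the function $g_j\beta_j$ varies by at most a factor $K$. Hence $p_j^i\le K/N$ and $z_j^i\le KV_{j-1}/N$, so that

$$|p_j|^2\le K/N,\qquad \mathbb E\big[|z_j|^2\mid\mathcal F_{j-1}\big]\le KV_{j-1}^2/N. \tag{A.9}$$

By (A.4) with $h_j=1$, we get $\mathbb EV_j^2\le(1+K/N)^{j+1}\le e^K$. Then (A.6) shows that GTRB, which makes no calls, has $\bar\sigma^2\le Cn/N$.

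For (i), fix $k$ and $\|h\|_\infty\le1$, and define

$$h_j(x)=\begin{cases}\mathbb E[h(X_k)\mid X_j=x,\,y_{0:n}]-\phi_{k|n}(h),&j\le k,\\[2pt]\sum_lb_j(x,l)\,h_{j-1}(\xi_{j-1}^l),&j>k.\end{cases}$$

By (A.1) and (A.2), $H_j=\sum_ip_j^ih_j(\xi_j^i)$ is a $\tilde{\mathbb P}$-martingale with mean zero. Its final value $H_n$ is the error of BSM.

Each of the kernels $s_j$ and $b_j$ dominates $\varepsilon$ times a probability measure that does not depend on the starting point. We may therefore take $d_j=2(1-\varepsilon)^{|j-k|}$, for which $\sum_jd_j^2\le8/\varepsilon$. By (A.3) and (A.9), $\tilde{\mathbb E}H_n^2\le C/N$.

Next, $H_{j-1}$ is an average of values of $h_j$, so $|h_j|\le|H_{j-1}|+d_j$. By (A.4) and (A.9),

$$\mathbb E[V_j^2H_j^2]\le\Big(1+\frac{2K}N\Big)\mathbb E[V_{j-1}^2H_{j-1}^2]+\frac{2Ke^K}Nd_j^2 .$$

As $N>n$, this gives $\mathbb E[W^2H_n^2]\le C/N$. Lemma 6 now proves (i).

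For (ii), the case $m=0$ is covered by GTRB. Otherwise run Algorithm 1 with erased marks and

$$J=1+\big\lfloor\sqrt{mN/(Kn)}\big\rfloor .$$

Since $b_j\le K/N$ and $v_n^i\le K/N$, all BSM weights are at most $K/N$. Counting pairs as in Section A.3, the expected number of draws is at most

$$\binom J2\frac{nK}N\le(J-1)^2\,\frac{nK}N\le m .$$

Given the positions, the estimation error has mean $H_n$ and variance at most $1/J$, and $W$ is determined. Lemma 6 therefore gives

$$\sigma_k^2\le\frac CN+\frac{4e^K}J\le C'\sqrt{\frac n{mN}},$$

where we used $m\le nN$. The better of this smoother and GTRB has the stated precision. ∎

### A.6 Proof of Corollary 5

For $m\le nN$, apply Theorem 3 together with

$$\frac{nN+\tau m}{N/n+\sqrt{mN/n}}\ge\tfrac12\min\big(n^2,\,2n\sqrt\tau\big).$$

For $m>nN$, (A.8) with $\ell=1$ bounds the precision by $Cm/n$, so the product is at least $n\tau/C$. This proves the lower bound. The upper bound follows from Theorem 4(ii) with $m=nN/\tau$.

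Finally, BS makes $nJ$ calls, and Lemma 7 shows that it has $\bar\sigma^2\ge1/J$. ∎
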